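# Telescoping for Simple Error Bounds with Latent-Variable PCFGs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the error bound of Cohen and Collins for latent-variable PCFGs with approximate rule tensors. The proof exchanges the tensors of a parse tree one at a time, and bounds the cost of each exchange by summing out the latent states. It recovers both parts of their theorem, for trees and for marginals, with the original hypotheses and constants. The same argument shows that a tensor error inversely proportional to the sentence length suffices for accurate marginals.

## 1 Introduction

Latent-variable PCFGs (L-PCFGs; [5]) are models of syntax in which each binary rule carries a tensor of probabilities. Cohen and Collins [1] made parsing with these models faster by substituting low-rank tensors for the true ones. Their main result (Theorem 4.2 in [1]) limits the effect of the substitution on tree probabilities and marginals.

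Their proof follows the Euclidean error of the inside vectors up the tree. It needs a Lipschitz estimate for bilinear maps, whose constant depends on the approximate vectors themselves. The induction must therefore maintain two bounds at once: a geometric bound on the error, and a cap that keeps the Lipschitz constant under control.

In this paper, we show that one *telescoping sum* can replace this analysis. The probability of a tree is linear in the tensor at each node, and a tensor of probabilities has row sums at most 1. These two facts give a closed-form bound that holds for every tree and every size of error. The theorem follows from it by a few lines of arithmetic.

Telescoping a product, also called the hybrid argument, is a standard device, as is summing out a tree from its leaves. The closest earlier ideas are the $\ell_1$ analyses of spectral learning for HMMs [4] and L-PCFGs [3], where induction gives errors of the shape $(1+\Delta)^k-1$. Multilinearity is used in [7] for first-order perturbation bounds on tensor networks. Related approximation guarantees exist for ordinary PCFGs [2] and for truncated weighted tree automata [6]. We know of no earlier proof of the theorem itself other than the one in [1], and we use no error estimate from any of these works.

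We set up notation and the model in §2–3, prove the theorem in §4, and conclude in §5.

## 2 Notation

We write $[m]=\{1,\dots,m\}$. Logarithms are natural.

**Definition 1.** *The Frobenius norm and the row-sum norm of a tensor $C\in\mathbb{R}^{m\times m\times m}$ are*

$$\|C\|_F=\Big(\sum_{i,j,l}C_{i,j,l}^2\Big)^{1/2},\qquad \|C\|=\max_i\sum_{j,l}|C_{i,j,l}|.$$

A row has $m^2$ entries, so the Cauchy-Schwarz inequality gives $\|C\|\le m\|C\|_F$.

## 3 Latent-Variable Parsing

This section recalls the model of [1] and the two quantities to be approximated.

### 3.1 Latent-Variable PCFGs

An L-PCFG has latent states $[m]$ and a finite set $\mathcal N$ of non-terminals. This set is the disjoint union of the in-terminals $\mathcal I$, which rewrite to two non-terminals, and the pre-terminals $\mathcal P$, which rewrite to a word. The parameters are:

- A distribution $\pi(a,h)$ over the label and state of the root.
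- For each $a\in\mathcal I$ and $h\in[m]$, a distribution $T^{a\to b\,c}_{h,h',h''}$ over the labels $b,c$ and states $h',h''$ of the children. In particular, $\|T^{a\to b\,c}\|\le1$ for every rule.
- For each $a\in\mathcal P$ and $h\in[m]$, a distribution $Q^{a\to x}_h$ over words $x$.

A *skeletal tree* is an ordered binary tree with a label $a_v$ at each node $v$. Binary nodes have labels in $\mathcal I$. Each leaf $u$ has a label in $\mathcal P$ and a word $x_u$. A *full tree* also has a state $h_v$ at each node. Depth is the largest number of edges from the root to a leaf. (The proof uses only an upper bound on depth, so it also covers conventions that count the words as an extra level.)

### 3.2 Tree Probabilities and Marginals

Number the binary nodes of a skeletal tree $\tau$ as $1,\dots,k$ in preorder, and write $v',v''$ for the children of $v$. For arbitrary tensors $A_1,\dots,A_k$, define

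$$F_\tau(A_1,\dots,A_k)=\sum_{h}\pi(a_{\rm root},h_{\rm root})\prod_{v=1}^k[A_v]_{h_v,h_{v'},h_{v''}}\prod_{\text{leaves }u}Q^{a_u\to x_u}_{h_u},\tag{1}$$

where $h$ ranges over all assignments of states to nodes. This function is linear in each argument. The probability of $\tau$ is $p(\tau)=F_\tau(T_1,\dots,T_k)$, where $T_v$ is the tensor of the rule at node $v$.

Let $\mathcal T(x)$ be the set of skeletal trees for a sentence $x=x_1\dots x_M$. The *marginal* $\mu(a,i,j)$ is the sum of $p(\tau)$ over those $\tau\in\mathcal T(x)$ in which a node labeled $a$ spans $x_i\dots x_j$.

## 4 Tensor Approximation

Replace each $T^{a\to b\,c}$ by an arbitrary real tensor $\hat T^{a\to b\,c}$, possibly with negative entries. Let $\hat p$ and $\hat\mu$ be the quantities of §3.2 after this replacement, and let

$$\gamma=\max_{a\to b\,c}\|T^{a\to b\,c}-\hat T^{a\to b\,c}\|_F.$$

We assume $\gamma>0$, since otherwise there is no error. At every binary node $v$, Definition 1 and the triangle inequality give

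$$\|T_v\|\le1,\qquad\|\hat T_v-T_v\|\le m\gamma,\qquad\|\hat T_v\|\le1+m\gamma.\tag{2}$$

### 4.1 Propagation of Errors

We first bound the error for a single tree.

**Lemma 4.1.** *If $\tau$ has $k$ binary nodes, then $|p(\tau)-\hat p(\tau)|\le(1+m\gamma)^k-1$.*

*Proof.* For any tensors $A_1,\dots,A_k$,

$$|F_\tau(A_1,\dots,A_k)|\le\|A_1\|\cdots\|A_k\|.\tag{3}$$

To see this, take absolute values in Eq. 1 and drop the factors $Q\le1$. If $v$ is a deepest binary node, the states of its children now occur only in the factor $A_v$. Summing over them gives at most $\|A_v\|$, whatever $h_v$ is. Delete these two children and repeat. What remains at the end is $\sum_{h\in[m]}\pi(a_{\rm root},h)\le1$.

Now exchange the tensors one node at a time:

$$\hat p(\tau)-p(\tau)=\sum_{s=1}^kF_\tau(T_1,\dots,T_{s-1},\ \hat T_s-T_s,\ \hat T_{s+1},\dots,\hat T_k).\tag{4}$$

By Eqs. 2 and 3, this has absolute value at most $\sum_{s=1}^k m\gamma(1+m\gamma)^{k-s}=(1+m\gamma)^k-1$. $\square$

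The theorem of Cohen and Collins follows by comparing this bound with their thresholds.

**Theorem 4.2.** *Let $\epsilon>0$, $K=2(\sqrt m+1)(\gamma+\sqrt m)$ and $d^*=\dfrac{\log(1/\gamma)+1}{\log K}$.*

- *Every skeletal tree $\tau$ whose depth $d$ satisfies*

$$d\le\min\left\{\frac{\log(1/\gamma)-\log(m/\epsilon)}{\log K},\ d^*\right\}$$

*has $|p(\tau)-\hat p(\tau)|\le\epsilon$.*

- *Every sentence whose length $M$ satisfies*

$$M\le\min\left\{\frac{\log(1/\gamma)-\log(m/\epsilon)}{2\log(4|\mathcal N|)+\log K},\ d^*\right\}$$

*has $|\mu(a,i,j)-\hat\mu(a,i,j)|\le\epsilon$ for all $(a,i,j)$.*

*Proof.* Let $d\le d^*$ be an integer, so that $\gamma K^d\le e$. We claim that every tree $\tau$ of depth at most $d$ satisfies

$$|p(\tau)-\hat p(\tau)|\le m\gamma K^d.\tag{5}$$

For $d=0$ the error is zero. For $d\ge1$, put $z=m\gamma K^{d-1}$. Since $K\ge2m$, we have $z\le e/2<2$. Since $K\ge4$, the tree has $k\le2^d-1\le4^{d-1}\le K^{d-1}$ binary nodes, so $km\gamma\le z$. Lemma 4.1 now gives

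$$|p(\tau)-\hat p(\tau)|\le e^z-1\le4z\le m\gamma K^d.$$

The middle inequality holds on $[0,2]$ by convexity, because it holds at both endpoints. This proves Eq. 5.

In the first part, the remaining hypothesis on $d$ says exactly that $m\gamma K^d\le\epsilon$, so Eq. 5 gives the result.

In the second part, each tree in $\mathcal T(x)$ has $2M-1$ nodes and depth at most $M$. It is determined by its labels in preorder, because a label tells whether its node is a leaf. Hence $|\mathcal T(x)|\le|\mathcal N|^{2M}$, and Eq. 5 with $d=M$ gives

$$|\mu(a,i,j)-\hat\mu(a,i,j)|\le|\mathcal N|^{2M}m\gamma K^M.$$

This is at most $\epsilon$, since the remaining hypothesis on $M$ says that $(4|\mathcal N|)^{2M}m\gamma K^M\le\epsilon$. $\square$

The choice of norm explains why the proof is short. Euclidean estimates lose factors of $\sqrt m$ at every level of the tree, even where the tensors are exact. In Eq. 3 an exact tensor costs nothing. No bound on intermediate errors is needed, and the condition $d\le d^*$ enters only once, to linearize $e^z-1$.

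### 4.2 A Sharper Bound for Marginals

Theorem 4.2 asks for $\gamma$ to be exponentially small in $M$. As a supplement to its proof, we note that this can be avoided by summing Eq. 4 over all trees at once. The result is an analogue of the $\ell_1$ bounds for spectral estimates in [3, 4].

**Proposition 4.3.** *Let $\rho=|\mathcal N|^2m\gamma$. Summing over all skeletal trees with $M$ leaves,*

$$\sum_\tau|p(\tau)-\hat p(\tau)|\le(1+\rho)^{M-1}-1.$$

*Proof.* Each of these trees has $k=M-1$ binary nodes. Fix $s\in[k]$, and generate a full tree at random in preorder, using $\pi$ for the root and $Q$ for the words. At the $v$th binary node, draw the labels and states of the children using the entries of

$$T\ \text{ if }v<s,\qquad|\hat T-T|/\rho\ \text{ if }v=s,\qquad|\hat T|/(1+\rho)\ \text{ if }v>s.$$

For a fixed parent label and state, the entries of $T$ sum to 1 and those of $|\hat T-T|$ sum to at most $\rho$. The weights at each step therefore total at most 1, and we abort with the leftover probability.

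Expand the $s$th term of Eq. 4 by Eq. 1. The absolute contribution of a full tree with $M$ leaves is $\rho(1+\rho)^{k-s}$ times the probability of generating that tree. These probabilities sum to at most 1. The total error is thus at most $\sum_{s=1}^k\rho(1+\rho)^{k-s}=(1+\rho)^k-1$. $\square$

In particular, if $\epsilon\le1$ and $\gamma\le\epsilon/(2|\mathcal N|^2mM)$, then every marginal of a sentence of length $M$ has error at most $e^{\epsilon/2}-1\le\epsilon$.

## 5 Conclusion

We proved the error bound of Cohen and Collins from one telescoping identity and the fact that probabilities sum to one. The proof needs no inside vectors, bilinear Lipschitz estimate, error recurrence or Catalan bound. The same identity relaxes the tensor accuracy required for marginals from exponentially small to inversely proportional to the sentence length.
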